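# The Largest Gap Between Policy Selection and Reward Recovery in Symmetric Convex Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based methods for multi-objective reinforcement learning often skip reward recovery, on the grounds that choosing a good policy should take fewer comparisons than learning the utility. We determine how large this saving can be. Assume logistic comparisons, bounded utility gaps, and a known compact convex class of utilities, linear or not, that is closed under reversing preferences. We prove an inequality between the minimax errors of the two tasks that does not involve the number of objectives, states or policies. It implies that if adaptive selection reaches regret $\varepsilon$ with $O(\varepsilon^{-p})$ comparisons, where $p\ge2$, then $O(\varepsilon^{-2p^2/(p+2)})$ comparisons recover all utility gaps to accuracy $\varepsilon$. The pairs to compare can be fixed in advance. For every $p>2$, a family of finite multi-objective MDPs attains this exponent, even against adaptive recovery and with no logarithmic loss. If the class is instead symmetric about an arbitrary nominal user, the sharp exponent for recovery on that user's optimal policies is $2p$ for $p>2$, and no such bound holds on the whole Pareto front.

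## 1 Introduction

A system that learns from human comparisons can fit a reward model and optimize it [4], or it can search for a good policy directly [18]. The choice matters in multi-objective reinforcement learning (MO-RL). There a policy yields a vector of returns, and the user's utility over such vectors is unknown [15]. Describing that utility everywhere appears much harder than finding one policy that the user likes.

Cherukuri and Lala [3] build a minimax framework around this idea. They measure only the regret of the selected policy, and they argue that regret minimization and reward recovery are separated by a fundamental gap. They do not quantify the gap. Their framework leaves open whether avoiding the reward model can save a constant factor, a power of the budget, or an exponential factor.

We answer this question for convex utility classes with bounded gaps that are closed under reversal of preferences. Let $\mathrm{Sel}(T)$ be the minimax regret after $T$ comparisons. Let $\mathrm{Rec}(B)$ be the minimax uniform error in the utility gaps after $B$ comparisons. We prove that

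$$\mathrm{Rec}(25B)\;\le\;C\cdot\mathrm{Sel}\!\left(\frac{\sqrt B}{\mathrm{Sel}(B)}\right),\tag{1}$$

where $C$ is universal and the inner budget is rounded up and capped at $B$. A selection rate $T^{-\beta}$ with $\beta\le1/2$ therefore forces a recovery rate $B^{-\beta/2-\beta^2}$. We also show that this exponent cannot be improved.

**Positioning within Literature.** For deterministic algorithms with exact function values, optimization and uniform approximation are equally hard on symmetric convex classes [17]. With noise and adaptive sampling, a polynomial separation is known on one family of linear problems [13]. To our knowledge, (1) is the first sharp limit on the gap that covers all symmetric convex classes under noisy feedback.

### Contributions

1. We prove (1) under the assumptions above. The proof converts selection algorithms into a design for reward recovery by running them against coin flips.
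2. For every $\beta\in(0,1/2)$, we construct finite MO-MDPs that attain the exponent $\beta/2+\beta^2$.
3. We improve the guaranteed exponent to $2\beta/(3-2\beta)$ for Euclidean and kernel balls.
4. For classes symmetric about an arbitrary nominal user, we show that the sharp exponent on that user's optimal policies is $\beta/2$, for $\beta\in(0,1/2)$.

## 2 Related Work

### 2.1 Preference-based Reinforcement Learning

Reward models fitted to comparisons were popularized by [4] and analyzed for linear classes by [19]. Zhang and Ying [18] give convergence guarantees for policy search without reward inference. These works analyze particular methods, whereas we compare the best possible method for each task.

### 2.2 Multi-objective Optimization and MORL

The survey [15] develops the utility-based view of MO-RL, and [16] studies the elicitation of linear utilities from policy comparisons. We use the oracle and the regret criterion of [3]. We do not use the rate $\Theta(\varepsilon^{-m})$ stated there for $m$-dimensional fronts. For linear utilities on a fixed front, it cannot be a lower bound when $m\ge3$, since estimating the weights takes $O(\varepsilon^{-2})$ comparisons.

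### 2.3 Minimax and Regret-based Frameworks

The closest work is that of Maiti, Xu and Jamieson [13]. They study linear bandits on a union of $k$ orthogonal balls of dimension $n$. Fixed designs need order $kn^2/\varepsilon^2$ samples there, while an adaptive method needs about $(kn+n^2)/\varepsilon^2$. Their method estimates the value of every block and then solves only the best one. Our lower bound borrows this idea and adds actions at a second reward scale, which produces the new exponent. Value estimation is studied further in [14]. General lower-bound methods for interactive decision making appear in [2].

### 2.4 Distinctions from Noiseless Recovery

Wasilkowski [17] proved the deterministic, noiseless equivalence mentioned above. Krieg [12] recently treated randomized algorithms for computing a supremum from exact values. On symmetric convex classes, randomization with $n$ queries improves on the deterministic error with $8n-1$ queries by a factor of at most $O(n^2)$. A factor of that size would say nothing at the slower rates imposed by noise.

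Our proofs use several standard tools:

- linear estimation of linear functionals over convex classes [6];
- information bounds on selection bias [10];
- the potential argument for gradient updates in generalized linear models [11];
- inverse binomial sampling [5], which [1] applies to comparisons;
- median elimination [7] and multilevel Monte Carlo [8].

An analogous link between optimizing over queries and answering all of them is known in the statistical query model [9].

## 3 Problem Setup

**Notation.** The letter $C$ denotes universal constants, and $C_\beta$ denotes constants that depend only on $\beta$. Information is measured in nats.

### Multi-Objective MDP

An MO-MDP has states, actions, transitions, a discount factor and rewards in $\mathbb R^d$. A policy $\pi$ has an expected discounted return $V^\pi\in\mathbb R^d$. We write $\mathcal V$ for the set of these value vectors and assume that it is compact. Its undominated elements form the Pareto front.

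### Utilities

The user's utility $u$ lies in a convex class $\mathcal U$ of continuous functions on $\mathcal V$, which is compact in the supremum norm. The linear model of [3] is $\mathcal U=\{\langle w,\cdot\rangle:w\in\mathcal W\}$. The learner knows $\mathcal V$ and $\mathcal U$.

Comparisons identify $u$ only up to a constant. We therefore work with its *gap function*

$$f(v,v')=u(v)-u(v'),\qquad (v,v')\in\mathcal Q:=\mathcal V\times\mathcal V,$$

and write $\mathcal F$ for the class of gap functions.

### Preference Oracle

A query $q\in\mathcal Q$ returns $y\in\{\pm1\}$ with $\Pr(y=1)=1/(1+e^{-2\alpha f(q)})$, independently of the past given $q$. We measure utility in units of $1/\alpha$. Thus $\alpha=1$ and $\mathbb E y=\tanh f(q)$.

### Regret and Recovery Error

For a closed set $X\subseteq\mathcal V$, define

$$\mathrm{Sel}(T)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\max_{v\in\mathcal V}f(v,\hat v),\qquad
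\mathrm{Rec}_X(T)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\max_{q\in X\times X}|\hat f(q)-f(q)|.$$

The infima range over randomized adaptive algorithms that make at most $T$ queries and return $\hat v\in\mathcal V$ or $\hat f\in\mathcal F$. Requiring $\hat f\in\mathcal F$ changes the error by at most a factor of two. We write $\mathrm{Rec}=\mathrm{Rec}_{\mathcal V}$. Optimizing an estimated utility shows that $\mathrm{Sel}(T)\le\mathrm{Rec}(T)$.

## 4 Minimax Framework for the Gap

**Assumption 4.1 (Bounded Gaps).** *Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le1$.*

This is the bounded region condition of [3], imposed on all pairs.

**Assumption 4.2 (Reversal).** *For some $\lambda\ge1$, $-\mathcal F\subseteq\lambda\mathcal F$.*

Assumption 4.2 holds with $\lambda=1$ for any norm ball of linear weights, and for Hölder and kernel balls of nonlinear utilities. With positive weights, it holds with $\lambda=1$ when $\mathcal W$ is symmetric about a weight under which all policies tie. Theorem 4.7 treats fronts without such a tie.

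### Lower Bound: Selection Can Be Polynomially Easier

**Theorem 4.3 (Minimax Lower Bound).** *For every $\beta\in(0,1/2)$ and integer $B\ge1$, there is a finite MO-MDP with linear utilities that satisfies Assumptions 4.1 and 4.2 with $\lambda=1$, and*

$$\mathrm{Sel}(T)\le C_\beta T^{-\beta}\ \text{ for all }T\ge1,\qquad \mathrm{Rec}(B)\ge\tfrac14B^{-\beta/2-\beta^2}.$$

*The weights range over a box of positive vectors, and every policy is Pareto-optimal.*

*Proof Sketch.* The unknown weights form an $n\times n$ array. Selection needs a rough value for each row and the entries of one row. Recovery needs the entries of every row. Section 5 gives the construction, and Appendix A.3 gives the proof. □

### Upper Bound: Coin-Flip Design

The *coin-flip design* of a selection algorithm is a distribution on $\mathcal Q$. To sample from it, run the algorithm with fair coin flips in place of the user's answers, and return one of its queries uniformly at random.

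**Algorithm 1** Recovery from Selection

```
Require: selection algorithms with budgets T and B, where T ≤ B
1: Let ν be the equal mixture of their coin-flip designs
2: Draw pairs q_1, ..., q_B independently from ν
3: for i = 1, ..., B do
4:     Repeat q_i until the answer differs from the first answer y
5:     Let N be the length of the initial run of equal answers
6:     Y_i ← (y/2)(1 + 1/2 + ... + 1/N)
7: end for
8: return the minimax estimate of f from (q_i, Y_i), i ≤ B
If 25B queries do not suffice, stop and return any element of F.
```

The pairs are chosen before the user is consulted. Only the number of repetitions depends on the answers.

**Theorem 4.4 (Matching Upper Bound).** *Under Assumptions 4.1 and 4.2, for all integers $1\le T\le B$,*

$$\mathrm{Rec}(25B)\le C\lambda\,\mathrm{Sel}(T)\left(1+\frac{T^2\,\mathrm{Sel}(B)^2}{B}\right).$$

*Algorithm 1 attains this bound when its inputs are nearly minimax selection algorithms.*

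*Proof Sketch.*

- **Linear representation.** A good selection algorithm must notice every large utility. By duality, every gap is then close to a linear functional of the gaps on its coin-flip design.
- **Residual uncertainty.** For any prior, the scaled difference $g$ of two posterior draws is itself an admissible gap function. It also inherits the concentration of the measurement noise.
- **Slow learning.** Even adaptively, $T$ further comparisons reveal only $O(T\,\mathrm{Sel}(B)^2)$ nats about $g$.
- **Conclusion.** So little information cannot locate a policy of high value under $g$. The selection algorithm nearly maximizes $g$, so $g$ is uniformly small.

See Appendices A.1 and A.2. □

Taking $T=\min\{B,\lceil\sqrt B/\mathrm{Sel}(B)\rceil\}$ and $\lambda=1$ gives (1). The case $\mathrm{Sel}(B)=0$ is covered by $T=B$.

**Corollary 4.5.** *Under Assumptions 4.1 and 4.2, suppose that $\mathrm{Sel}(T)\le AT^{-\beta}$ for all $T\ge1$, where $A\ge1$ and $0<\beta\le1/2$. Then for all $B\ge1$,*

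$$\mathrm{Rec}(B)\le C\lambda A^{1+\beta}B^{-\beta/2-\beta^2}.$$

### Euclidean Classes and General Fronts

**Theorem 4.6 (Euclidean and Kernel Balls).** *Let $\mathcal U=\{\langle w,\phi(\cdot)\rangle:\|w\|\le1\}$, where $\phi$ maps $\mathcal V$ continuously into a Hilbert space. Under Assumption 4.1, for all $1\le T\le B$,*

$$\mathrm{Rec}(25B)\le C\,\mathrm{Sel}(T)\left(1+\frac{T^3\,\mathrm{Sel}(T)^2}{B^2}\right).$$

With $T=\lceil B^{2/(3-2\beta)}\rceil$, a selection rate $T^{-\beta}$ with $\beta\le1/2$ gives a recovery rate $B^{-2\beta/(3-2\beta)}$.

The next result drops Assumption 4.2. It covers, for example, any ball or box of positive weights on any Pareto front.

**Theorem 4.7 (Symmetry about a Nominal User).** *Let Assumption 4.1 hold, and let $\mathcal U$ be symmetric about some $u_0$. For $\delta\ge0$, let $X_\delta=\{v:u_0(v)\ge\max u_0-\delta\}$.*

(i) *For all $T\ge1$,*
$$\mathrm{Rec}_{X_\delta}(200T^2)\le C\big(\mathrm{Sel}(T)+\delta+T^{-2}\big).$$

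(ii) *For every $\beta\in(0,1/2)$ and $B\ge1$, there is such a problem with $\mathrm{Sel}(T)\le C_\beta T^{-\beta}$ for all $T\ge1$, and*
$$\mathrm{Rec}_{X_0}(B)\ge\tfrac1{16}B^{-\beta/2},\qquad \mathrm{Rec}(B)\ge\tfrac1{16}.$$
*It is a finite MO-MDP with a box of positive linear weights, in which every policy is Pareto-optimal.*

The proofs are in Appendices A.4 and A.5.

**Discussion.** Table 1 restates the results as sample complexities, with $p=1/\beta$.

| Utility class | Recovery on | Comparisons for recovery | Exponent shown to be sharp |
|---|---|---|---|
| Euclidean or kernel ball | All policies | $O(\varepsilon^{-(3p/2-1)})$ | No |
| Convex, closed under reversal | All policies | $O(\varepsilon^{-2p^2/(p+2)})$ | Yes |
| Convex, symmetric about $u_0$ | Policies optimal for $u_0$ | $O(\varepsilon^{-2p})$ | Yes |
| Convex, symmetric about $u_0$ | The whole front | No bound in terms of selection | Not applicable |

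Table 1: The cost of recovery under Assumption 4.1 when selection takes $O(\varepsilon^{-p})$ comparisons, $p>2$.

## 5 Theoretical Illustration: Projects and Probes

### Example Setup

Fix an integer $n$ and scales $s,h\in(0,1/2]$. The objectives are indexed by $(i,j)\in[n]^2$, and the discount factor is $1/2$. The start state offers two kinds of action.

- A **probe** $(i,j,\pm)$ gives reward $\pm s\,e_{ij}$ and terminates.
- A **project** $i$ gives no reward and moves to a state $(i,j)$ with $j$ uniform. There the agent chooses a sign, receives $\pm2h\,e_{ij}$, and terminates.

Thus $\mathcal V$ is the convex hull of the vectors

$$\pm s\,e_{ij}\qquad\text{and}\qquad\frac hn\sum_j\sigma_je_{ij},\quad\sigma\in\{\pm1\}^n.$$

The utility is $\langle\theta,v\rangle$ with $\theta\in[-1,1]^{n\times n}$. Assumptions 4.1 and 4.2 hold with $\lambda=1$.

To obtain positive weights, append a balancing objective equal to minus the sum of the others. Give it weight $2$, and give objective $(i,j)$ weight $2+\theta_{ij}$. The utility is unchanged. All value vectors now have coordinate sum zero, so none dominates another. We omit the balancing coordinate in what follows.

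### Conclusion

Probes read one entry of $\theta$ to constant accuracy in about $s^{-2}$ comparisons. The best value of project $i$ is $h$ times the average of $|\theta_{ij}|$ over $j$, and a few entries suffice to estimate it. Selection at accuracy of order $h$ therefore costs about $n/s^2$. Recovery at that accuracy costs about $B=n^2/s^2$.

Probes are also candidate policies, so selection at the finer accuracy $s$ again costs about $n^2/s^2$. A selection rate $T^{-\beta}$ at both scales calls for

$$s\asymp B^{-\beta},\qquad h\asymp(n/s^2)^{-\beta}=(\sqrt B/s)^{-\beta}.$$

This is the composition that appears in (1).

## 6 Discussion

The gap proposed in [3] exists, and for reversible convex classes with bounded gaps its largest size is now known. If selection takes $\varepsilon^{-4}$ comparisons, recovery can take order $\varepsilon^{-16/3}$ and never takes more. If selection takes $D/\varepsilon^2$ comparisons with $D\ge1$, recovery takes $O(D^{3/2}/\varepsilon^2)$.

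Theorem 4.4 also turns estimation lower bounds into lower bounds for adaptive policy search. Suppose that a class satisfying its assumptions needs order $\varepsilon^{-q}$ comparisons for recovery. Then any selection exponent $p\ge2$ for that class satisfies $2p^2/(p+2)\ge q$.

# Technical Appendix

## A Proofs

We may assume that an algorithm uses its whole budget. Its transcript $H$ includes its random seed. Let $P_a$ be the law on $\{\pm1\}$ with mean $\tanh a$. This is an exponential family with log-partition function $\log\cosh a$, so

$$\mathrm{KL}(P_a\|P_b)\le\tfrac12(a-b)^2,\qquad \mathrm{KL}(P_a\|P_b)+\mathrm{KL}(P_b\|P_a)=(a-b)(\tanh a-\tanh b).\tag{2}$$

### A.1 Four Lemmas

Let $\mu$ be a finite measure, with $L^2$ inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. Call a random function $g$ *$K$-concentrated* if its law has finite support, $|g|\le1$, and

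$$\mathbb E\exp\langle\psi,g\rangle_\mu\le\exp\big(K\|\psi\|_\mu^2\big)\qquad\text{for all measurable }|\psi|\le1.$$

Suppose that a function $|\psi_H|\le1$ is determined by a transcript $H$. The Donsker–Varadhan inequality, applied to the joint law of $(g,H)$ and the product of its marginals, gives

$$\mathbb E\langle\psi_H,g\rangle_\mu\le I(g;H)+K\,\mathbb E\|\psi_H\|_\mu^2.\tag{3}$$

**Lemma A.1 (Slow learning).** *Let $g$ be $K$-concentrated with $K\ge1$. Suppose that query $q$ is answered with mean $\tanh a_g(q)$. Suppose also that there are nonrandom functions $b_q$, measurable in $q$, with*

$$\|b_q\|_\mu\le\sigma,\qquad|a_g(q)-\langle b_q,g\rangle_\mu|\le\sigma.$$

*Then the transcript of any $T$ adaptive queries satisfies $I(g;H)\le66KT\sigma^2$.*

*Proof.* We run a predictor alongside the algorithm. Put $\eta=8K$ and $\psi_1=0$. Write $b_t=b_{q_t}$, $a_t=a_g(q_t)$ and $p_t=\langle b_t,\psi_t\rangle_\mu$. Let $\psi_{t+1}$ be

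$$\psi_t+\eta(y_t-\tanh p_t)b_t,$$

clipped pointwise to $[-1,1]$. Set

$$\delta_t=\tanh a_t-\tanh p_t,\qquad J_t=\delta_t(a_t-p_t)\ge\delta_t^2,\qquad J=\mathbb E\sum_{t\le T}J_t<\infty.$$

Consider the transcript law in which $y_t$ is drawn from $P_{p_t}$. It does not depend on $g$, so $I(g;H)$ is at most the expected divergence from this law. The chain rule and (2) give $I(g;H)\le J$.

Clipping does not increase the distance to $g$. Hence

$$\|\psi_t-g\|_\mu^2-\|\psi_{t+1}-g\|_\mu^2\ge2\eta(y_t-\tanh p_t)\langle b_t,g-\psi_t\rangle_\mu-4\eta^2\sigma^2.$$

The inner product is within $\sigma$ of $a_t-p_t$. Given $g$, the past and $q_t$, the first term on the right therefore has mean at least

$$\eta(2J_t-2\sigma|\delta_t|)\ge\eta(J_t-\sigma^2).$$

Summing over $t$ and writing $\psi=\psi_{T+1}$, we get

$$\mathbb E\big[2\langle\psi,g\rangle_\mu-\|\psi\|_\mu^2\big]\ge\eta J-(\eta+4\eta^2)T\sigma^2.$$

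By (3) with $\psi_H=\psi/(2K)$, the left side is at most $4K\,I(g;H)\le4KJ$. Thus $4KJ\le(8K+256K^2)T\sigma^2$, which proves the claim. □

**Lemma A.2 (Residual uncertainty).** *There is a universal $K\ge1$ with the following property. Let Assumption 4.1 hold, let $\nu$ be a distribution on $\mathcal Q$, and put*

$$\mu=B\nu,\qquad\mathcal G=\frac{\mathcal F-\mathcal F}{1+\lambda},\qquad\lambda\ge1.$$

*Let $X\subseteq\mathcal V$ be closed and $v_0\in X$. Suppose that $\mathbb E\max_{v\in X}g(v,v_0)\le a$ for every $K$-concentrated $g\in\mathcal G$ that has the same law as $-g$. Then*

$$\mathrm{Rec}_X(25B)\le2(1+\lambda)a+\operatorname{diam}(\mathcal F)/B.$$

*Lines 2–8 of Algorithm 1 attain this bound up to an arbitrarily small additive error.*

*Proof.* **Measurements.** Fix $q$ and let $p=\Pr(y=1)$. The initial run is positive and has length at least $j$ with probability $p^j$. The corresponding probability for a negative run is $(1-p)^j$. Therefore

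$$\mathbb E[Y\mid q]=\frac12\sum_{j\ge1}\frac{p^j-(1-p)^j}{j}=\frac12\log\frac p{1-p}=f(q).$$

Assumption 4.1 gives $\Pr(N\ge j)\le0.9^{j-1}$. Hence $\mathbb EN\le10$ and $\mathbb EN^2\le190$. Each measurement costs $N+1$ queries. By Chebyshev's inequality, the total exceeds $25B$ with probability at most $1/B$. This accounts for the last term of the bound, and we now ignore the cap.

**Concentration.** Since $|Y|\le(1+\log N)/2$, there is a universal $K\ge1$ with

$$e\,\mathbb E\big[(1+Y^2)e^{|Y|}\mid q\big]\le K.$$

For $|\psi|\le1$ and $q\sim\nu$, put $D=\int\psi f\,d\nu-\psi(q)Y$. Then

$$\mathbb ED=0,\qquad|D|\le1+|Y|,\qquad D^2\le2\int\psi^2d\nu+2\psi(q)^2Y^2.$$

For $|t|\le1$, it follows that $\mathbb Ee^{tD}\le1+\frac12\mathbb ED^2e^{|D|}\le1+K\int\psi^2d\nu$. By independence,

$$Z_f:=\langle\psi,f\rangle_\mu-\sum_{i\le B}\psi(q_i)Y_i\quad\text{satisfies}\quad\mathbb Ee^{tZ_f}\le e^{K\|\psi\|_\mu^2}\qquad(|t|\le1).\tag{4}$$

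**Two posterior draws.** Draw $f$ from a finitely supported prior and generate the data. Draw $f'$ from the posterior, independently of $f$ given the data. Put $g=(f-f')/(1+\lambda)$. Its law is symmetric, and $|g|\le1$.

The pair $(f',\text{data})$ has the same law as $(f,\text{data})$, so (4) also holds for $Z_{f'}$. We have $\langle\psi,g\rangle_\mu=(Z_f-Z_{f'})/(1+\lambda)$ and $2/(1+\lambda)\le1$. By Cauchy–Schwarz, $g$ is $K$-concentrated.

Every gap function satisfies

$$\max_{X\times X}|g|=\max_{v\in X}g(v,v_0)+\max_{v\in X}\big(-g(v,v_0)\big).$$

The estimator $f'$ therefore has Bayes risk at most $2(1+\lambda)a$.

**From Bayes to minimax.** By the minimax theorem for a finite parameter set, each finite subset of $\mathcal F$ has an estimator whose worst-case risk exceeds this bound by arbitrarily little. Coupling the answers shows that the data laws under $f$ and $\tilde f$ differ by at most $11B\|f-\tilde f\|_\infty$ in total variation. The loss is bounded and Lipschitz in $f$. Taking a sufficiently fine net of the compact class $\mathcal F$ finishes the proof. □

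**Lemma A.3 (Selection detects perturbations).** *Suppose that an algorithm with $n$ queries has expected regret at most $r$ on $\mathcal F$. Let $\nu$ be the law of a uniformly chosen query under $f_0\in\mathcal F$. Let $\Delta(v)$ be the regret of $v$ under $f_0$. If $f_0\pm g\in\mathcal F$, then for all $v,v'$,*

$$g(v,v')\le\big(4r+\Delta(v)+\Delta(v')\big)\max\Big\{1,\ 2\Big(n\int g^2d\nu\Big)^{1/2}\Big\}.$$

*Proof.* By convexity we may scale $g$ down, so assume $n\int g^2d\nu\le1/4$. By (2) and the chain rule, the transcript law under $f_0$ has divergence at most $1/8$ from each of the laws under $f_0\pm g$. By Pinsker's inequality, the latter two laws are within $1/2$ in total variation.

The regrets of any output $\hat v$ under $f_0\pm g$ are nonnegative. Their sum is at least

$$(f_0+g)(v,\hat v)+(f_0-g)(v',\hat v)\ge g(v,v')-\Delta(v)-\Delta(v').$$

Integrate this against the common part of the two laws, which has mass at least $1/2$. The result is $4r\ge g(v,v')-\Delta(v)-\Delta(v')$. □

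**Lemma A.4 (Linear representation).** *Let $\mathcal G$ be a compact, convex, symmetric set of continuous functions bounded by $1$. Let $\ell$ be a continuous linear functional with $\ell(g)\le a+\rho\|g\|_\mu$ on $\mathcal G$, where $a,\rho>0$. Then there is a function $b$ with*

$$\|b\|_\mu\le\rho,\qquad|b|\le\rho^2/a,\qquad|\ell(g)-\langle b,g\rangle_\mu|\le2a\quad\text{for all }g\in\mathcal G.$$

*Proof.* The minimax theorem gives

$$\min_{\|b\|_\mu\le\rho}\ \max_{g\in\mathcal G}\big[\ell(g)-\langle b,g\rangle_\mu\big]=\max_{g\in\mathcal G}\big[\ell(g)-\rho\|g\|_\mu\big]\le a.$$

By symmetry, the minimizer satisfies the same bound in absolute value. Set it to zero wherever it exceeds $M=\rho^2/a$ in absolute value. This changes $\langle b,g\rangle_\mu$ by at most $\|b\|_\mu^2/M\le a$. □

### A.2 Proof of 4.4 and 4.5

Let $\mathcal G=(\mathcal F-\mathcal F)/(1+\lambda)$. This class is compact, convex and symmetric. If $-f'=\lambda f''$ with $f''\in\mathcal F$, then

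$$\frac{f-f'}{1+\lambda}=\frac{f+\lambda f''}{1+\lambda}\in\mathcal F.$$

Hence $\mathcal G\subseteq\mathcal F$, and in particular $0\in\mathcal F$.

For $n\in\{T,B\}$, choose $r_n>\mathrm{Sel}(n)$ and an $n$-query algorithm with regret at most $r_n$. Let $\nu_n$ be its coin-flip design, which is its query law under $f_0=0$. Put $\nu=(\nu_T+\nu_B)/2$ and $\mu=B\nu$.

**Representations at two scales.** We have $\int g^2d\nu_n\le2\|g\|_\mu^2/B$. Lemma A.3 with $f_0=0$ therefore gives, for $g\in\mathcal G$ and $q\in\mathcal Q$,

$$g(q)\le4r_n+12r_n\sqrt{n/B}\,\|g\|_\mu.$$

Apply Lemma A.4 to $\ell(g)=g(q)$. The class $\mathcal G$ is equicontinuous, so $\mathcal Q$ has a finite Borel partition on whose cells every $g$ varies by at most $r_n$. Using one representation per cell, we obtain functions $b^n_q$, measurable in $q$, with

$$\|b^n_q\|_\mu\le12r_n\sqrt{n/B},\qquad|b^n_q|\le36r_nn/B,\qquad|g(q)-\langle b^n_q,g\rangle_\mu|\le9r_n.\tag{5}$$

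Lemma A.3 and $|g|\le1$ also give $\|g\|_\infty\le8r_T\sqrt T$. Thus

$$\operatorname{diam}(\mathcal F)/B\le16\lambda r_T.\tag{6}$$

**Selection on the residual.** Let $g\in\mathcal G$ be $K$-concentrated, and fix $v_0\in\mathcal V$. Run the $T$-query algorithm against a user with gap function $g$. Let $H$ be the transcript and $\hat v$ the output. By (5) with $n=B$, Lemma A.1 applies with $\sigma=12r_B$. Therefore

$$I(g;H)\le CTr_B^2.$$

Now use (5) with $n=T$ at the pair $\hat q=(\hat v,v_0)$. Put $M=36r_TT/B$. Inequality (3) with $\psi_H=b^T_{\hat q}/M$ gives

$$\mathbb E\,g(\hat v,v_0)\le9r_T+M\,I(g;H)+4Kr_T.$$

The algorithm has expected regret at most $r_T$ for every value of $g$. Hence

$$\mathbb E\max_vg(v,v_0)\le r_T+\mathbb E\,g(\hat v,v_0)\le Cr_T\left(1+\frac{T^2r_B^2}B\right).$$

Lemma A.2 and (6) give the theorem with $r_n$ in place of $\mathrm{Sel}(n)$. Let $r_n\downarrow\mathrm{Sel}(n)$.

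For Corollary 4.5, take $T=\lceil B^{1/2+\beta}/A\rceil\le B$. Since $\mathrm{Sel}(B)\le\min\{1,AB^{-\beta}\}$, we have $T\,\mathrm{Sel}(B)\le2\sqrt B$. Thus

$$\mathrm{Rec}(25B)\le C\lambda AT^{-\beta}\le C\lambda A^{1+\beta}B^{-\beta/2-\beta^2}.$$

Monotonicity of $\mathrm{Rec}$ and the bound $\mathrm{Rec}\le2$ extend this to all budgets. □

### A.3 Proof of 4.3

We first analyze selection in the MDP of Section 5 for arbitrary $n,s,h$.

**Lemma A.5.** *Let $\beta\in(0,1/2)$. With $T$ comparisons, one can find either of the following:*

- *a project policy whose expected utility is within $C_\beta\,h\,(n/(s^2T))^\beta$ of the best project policy;*
- *a probe whose expected utility is within $C_\beta\,s\,(n^2/(s^2T))^\beta$ of the best probe.*

*Only comparisons between opposite probes are used.*

*Proof.* We measure cost in units of $s^{-2}$ comparisons. For $t\ge1$, compare the two probes at $(i,j)$ a total of $\lceil t/s^2\rceil$ times. Clip the mean answer to $[-\tanh1,\tanh1]$, apply $\operatorname{artanh}$, and divide by $2s$. This estimates $\theta_{ij}$ with mean squared error $C/t$, at cost $O(t)$.

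**The value of a group.** The value of a group of entries is the average of $|\theta_{ij}|$ over that group. Fix $\eta\in(0,1)$ and put $L=\lceil\log_2\eta^{-2}\rceil$.

Pick an entry of the group uniformly. Let $S_l$ be its estimate with $t=2^l$, and set $S_{-1}=0$. Put $D_l=|S_l|-|S_{l-1}|$, using the same entry in both terms. Then $\mathbb ED_l^2\le C2^{-l}$. Moreover, $\sum_{l=0}^L\mathbb ED_l=\mathbb E|S_L|$ is within $C\eta$ of the group's value.

For each $l$, average $(L+1)2^{L-l}$ independent copies of $D_l$, and sum these averages. The variance is $O(\eta^2)$ and the cost is $O((L+1)^22^L)$. The median of $O(\log(2/p))$ repetitions has error at most $C\eta$ with probability $1-p$.

**The best of $G$ groups.** Fix $\delta\in(0,1)$. In round $k=1,2,\dots$, estimate every surviving group with $\eta_k=0.9^k\delta$ and $p_k=2^{-k}\delta$. Keep the better half, rounded up, until one group remains.

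The best surviving value can drop by more than $2C\eta_k$ only if the best group is misestimated or at least half of the groups are. By Markov's inequality, this has probability at most $3p_k$. Values lie in $[0,1]$, so the expected total loss is $O(\delta)$. The cost is at most

$$C\sum_{k\ge1}G\,2^{-k}\,0.81^{-k}\delta^{-2}\big(k+\log(2/\delta)\big)^3\le C_\beta G\delta^{-1/\beta},$$

because $1/\beta>2$.

**Choosing signs.** Estimate each entry of the winning group with $t=\delta^{-2}$, and use the estimated signs. A wrong sign loses at most twice the estimation error. The expected average loss is therefore $O(\delta)$.

Apply this procedure to the $G=n$ rows for projects, or to the $G=n^2$ single entries for probes. In both cases the total is at most $C_\beta Gs^{-2}\delta^{-1/\beta}$ comparisons. Solving for $\delta$ proves the lemma. If the solution has $\delta\ge1$, an arbitrary choice meets the bound. □

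Now set

$$s=\tfrac12B^{-\beta},\qquad h=\tfrac12B^{-\beta/2-\beta^2},\qquad n=\lceil17B^{1/2-\beta}\rceil.$$

**Selection.** We have $n/s^2\le CB^{1/2+\beta}$ and $n^2/s^2\le CB$. Both bounds in Lemma A.5 are therefore at most $C_\beta T^{-\beta}$.

Spend a third of the budget on each search. Spend the last third on a majority vote between the two results. If their utilities differ by $x\in[0,1]$, Hoeffding's inequality bounds the expected loss of the vote by $xe^{-Tx^2/C}=O(T^{-1/2})$. Some probe or project policy is optimal, so $\mathrm{Sel}(T)\le C_\beta T^{-\beta}$. The cases $T<3$ are trivial.

**Recovery.** Let $\theta$ have independent uniform signs. It is $\frac12$-concentrated for the counting measure on $[n]^2$.

Since $h/s=B^{\beta(1/2-\beta)}\le\sqrt n$, every value vector has Euclidean norm at most $s$. Apply Lemma A.1 with $K=1$, $b_{(v,v')}=v-v'$ and $\sigma=2s$. For any $B$ adaptive queries,

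$$I(\theta;H)\le66B^{1-2\beta}\le n^2/4.$$

Let $\hat\theta\in[-1,1]^{n\times n}$ be the estimate. Inequality (3) with $K=1/2$ gives $\mathbb E\langle\hat\theta,\theta\rangle\le3n^2/4$. Since $|\hat\theta_{ij}-\theta_{ij}|=1-\hat\theta_{ij}\theta_{ij}$,

$$\mathbb E\,\frac1{n^2}\sum_{i,j}|\hat\theta_{ij}-\theta_{ij}|\ge\frac14.\tag{7}$$

Pairs of opposite policies in one project show that the recovery error is at least

$$\frac{2h}n\max_i\sum_j|\hat\theta_{ij}-\theta_{ij}|.$$

By (7), its expectation is at least $h/2=\frac14B^{-\beta/2-\beta^2}$. □

### A.4 Proof of 4.6

Here $\lambda=1$ and $\mathcal G=\mathcal F$. Choose $r\in(\mathrm{Sel}(T),2]$ and a $T$-query algorithm with regret at most $r$. Let $\nu$ be its coin-flip design, and put $\mu=B\nu$. Define

$$z_{(v,v')}=\phi(v)-\phi(v'),\qquad\Sigma=T\int z_q\otimes z_q\,d\nu(q),\qquad R=(\mathrm{Id}+\Sigma)^{-1}.$$

If $\langle w,(\mathrm{Id}+\Sigma)w\rangle\le1/4$, Lemma A.3 gives $|\langle w,z_q\rangle|\le4r$. Maximizing over such $w$ shows that $\langle z_q,Rz_q\rangle\le64r^2$.

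For $g(q)=\langle w,z_q\rangle$ with $\|w\|\le1$, put $\tilde g(q)=\langle R\Sigma w,z_q\rangle$. The operator $R\Sigma$ is a contraction, so $\tilde g\in\mathcal F$. Since $w-R\Sigma w=Rw$, we have $\|g-\tilde g\|_\infty\le8r$. Moreover, $\tilde g(q)=\langle b_q,g\rangle_\mu$ exactly, where

$$b_q(q')=\frac TB\langle z_q,Rz_{q'}\rangle.$$

Using $R\Sigma R\preceq R$ and Cauchy–Schwarz,

$$\|b_q\|_\mu^2\le\frac{64r^2T}B,\qquad|b_q|\le\frac{64r^2T}B\le M:=\frac{128rT}B.$$

Let $g\in\mathcal F$ be $K$-concentrated, and run the selection algorithm on $\tilde g$. Lemma A.1 gives $I(g;H)\le CT^2r^2/B$. Inequality (3) with $\psi_H=b_{(\hat v,v_0)}/M$ then gives

$$\mathbb E\max_vg(v,v_0)\le9r+M\,I(g;H)+Kr/2\le Cr\left(1+\frac{T^3r^2}{B^2}\right).$$

Conclude with Lemma A.2 and (6), and let $r\downarrow\mathrm{Sel}(T)$. □

### A.5 Proof of 4.7

**(i)** Let $f_0$ be the gap function of $u_0$, let $v_0$ maximize $u_0$, and put $\Delta(v)=f_0(v_0,v)$. By symmetry and convexity,

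$$\mathcal G:=(\mathcal F-\mathcal F)/2=\mathcal F-f_0.$$

Choose $r>\mathrm{Sel}(T)$ and a $T$-query algorithm with regret at most $r$. Let $\nu$ be its query law under $f_0$. Put $B=8T^2$, $\mu=B\nu$ and $\omega(v)=4r+\Delta(v)$.

By Lemma A.3, the functional $\ell(g)=g(v,v_0)/\omega(v)$ satisfies the hypothesis of Lemma A.4 with $a=1$ and $\rho^2=4T/B=1/(2T)$. Let $b_v$ be the resulting function.

Let $g\in\mathcal G$ be $K$-concentrated. The exponential Markov inequality with $\psi=b_v/\rho^2$ gives, for each fixed $v$,

$$\Pr\big(g(v,v_0)>(K+3)\omega(v)\big)\le\Pr\big(\langle b_v,g\rangle_\mu>K+1\big)\le e^{-2T}.$$

Run the algorithm on $f=f_0+g/(K+3)\in\mathcal F$. Its seed is independent of $g$, and each seed allows at most $2^T$ outputs. By a union bound, with probability at least $1-e^{-T}$,

$$f(\hat v,v_0)\le-\Delta(\hat v)+\omega(\hat v)=4r.$$

On the remaining event, $f(\hat v,v_0)\le1$. The regret guarantee now gives $\mathbb E\max_vf(v,v_0)\le5r+e^{-T}$. Consequently,

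$$\mathbb E\max_{v\in X_\delta}g(v,v_0)\le(K+3)(5r+\delta+e^{-T}).$$

Apply Lemma A.2 with $\lambda=1$ and $\operatorname{diam}(\mathcal F)\le2$, and let $r\downarrow\mathrm{Sel}(T)$.

**(ii)** Use the MDP of Section 5 with

$$s=\tfrac18,\qquad h=\tfrac18B^{-\beta/2},\qquad n=\lceil2\sqrt B\rceil.$$

Add an objective that equals $-1/4$ on probes and $0$ on projects. Include it in the sum that defines the balancing objective, and give it weight $3$. Its net effect is a known penalty of $1/4$ on every probe.

Assumption 4.1 holds, every policy is Pareto-optimal, and the class is symmetric about $\theta=0$. The set $X_0$ consists of the mixtures of project policies.

Probes are never optimal, and the penalty cancels between opposite probes. The first bound of Lemma A.5 therefore gives $\mathrm{Sel}(T)\le C_\beta T^{-\beta}$.

Under uniform signs, $B$ binary answers carry at most $B\log2\le n^2/4$ nats. Hence (7) holds. Pairs of opposite project policies give $\mathrm{Rec}_{X_0}(B)\ge h/2=B^{-\beta/2}/16$. Pairs of opposite probes give $\mathrm{Rec}(B)\ge s/2=1/16$. □

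## Limitations

- **Symmetry.** Simplex weights on a curved front generally violate Assumption 4.2. Theorem 4.7 covers symmetric sets of such weights, but only near the nominal user's optimum. Part (ii) shows that some restriction of this kind is necessary.
- **Meaning of sharpness.** The exponents are sharp over classes of problems. The hard MDP depends on the budget, as it must: a fixed finite-dimensional linear problem eventually has recovery error $O(B^{-1/2})$. We do not prove that Theorem 4.6 is sharp.
- **Cost model.** The value set is known and only comparisons are counted. The final estimator in Algorithm 1 comes from a minimax argument and need not be computationally efficient.
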